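# Improved Newton–Šamanskii methods with the optimal convergence ball at a simple solvent of a quadratic matrix equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a simple solvent of $F(X)=AX^2+BX+C=0$, with $n\times n$ coefficients, and let $\gamma$ be the norm of $H\mapsto F'(S)^{-1}[AH]$ induced by the Frobenius norm. Long, Hu and Zhang proved that the two-step Newton–Šamanskii method converges cubically in a Frobenius ball whose radius can be as small as $1/(4\gamma)$. We give two algorithms with larger balls. The first is deterministic, needs no problem constants, and uses the same two Sylvester solves per iteration. It converges cubically whenever $\|X_0-S\|_F<1/(2\gamma)$. The second is a randomized starting procedure. It needs only $\|X_0-S\|_2<1/(2\gamma)$, which admits errors up to $\sqrt n$ times larger, and upper bounds for this distance and for the analogue of $\gamma$ at $X_0$. It reaches the cubic regime with any prescribed probability below one. When that probability and the product of the two bounds are fixed, it uses one factorization and $O(\log^3 2n)$ solves. In either norm, no method can guarantee a larger multiple of $1/\gamma$.

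*MSC:* 65F30; 65H10

*Keywords:* Quadratic matrix equation; Solvent; Šamanskii technique; Radius of convergence; Spectral norm

## 1. Introduction

This paper concerns the quadratic matrix equation

$$F(X)=AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n},\quad A\ne0. \tag{1.1}$$

Its Fréchet derivative is $F'(X)[H]=AHX+(AX+B)H$. A solution $S$ is called a solvent, and it is simple if $F'(S)$ is regular, that is, invertible. We ask how far from a simple solvent an iteration may start and still be guaranteed to find it. Write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The natural unit of distance is $1/\gamma$, where

$$\gamma=\max_{\|H\|=1}\|F'(S)^{-1}[AH]\|. \tag{1.2}$$

Newton's method for (1.1) was studied by Davis [2] and by Kratz and Stickel [3], and Higham and Kim [4] added exact line searches. Long, Hu and Zhang [1] applied the technique of Šamanskii [5], in which each factorization of $F'(X_k)$ serves for two corrections. Their Theorem 2.1, which we read in the Frobenius norm, gives cubic convergence if

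$$\|X_0-S\|<\min\Big\{\frac{c_0}{2\|A\|},\delta\Big\},\qquad c_0=\inf\{\|F'(X)[H]\|:\|H\|=1,\ \|X-S\|\le\delta\}>0. \tag{1.3}$$

Since $\gamma\le\|A\|/c_0$, this radius never exceeds $1/(2\gamma)$. For $n=1$ it is at most $1/(4\gamma)$.

The classical radius of Rheinboldt [6] and of Traub and Woźniakowski [7] for Newton's method, with the Lipschitz constant $2\gamma$, is $1/(3\gamma)$. For quadratic equations the two-step method coincides with Chebyshev's method, which Ezquerro and Hernández [8] modified to give it the region of accessibility of Newton's method. The use of damping and imbedding to enlarge convergence domains is an old idea; see den Heijer [9] and, more recently, Polyak and Tremba [10]. Guo [11] treated the Newton–Shamanskii method under the sign conditions of quasi-birth–death problems. The Banach space theorems can also be applied in the spectral norm. In that case $\gamma$ must be replaced by a constant that can be larger by a factor of order $\sqrt n$ (Example 4.2).

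We prove two results, both for arbitrary coefficients and any simple solvent.

1. A step rule based only on the sizes of the two corrections gives cubic convergence in the whole ball $\|X_0-S\|<1/(2\gamma)$ (Theorem 3.1). No constant of the problem has to be known, and the leading cost of an iteration is that of [1].
2. The Frobenius ball can be replaced by the spectral ball $\|X_0-S\|_2<1/(2\gamma)$, *with the same* $\gamma$ (Theorem 3.2). This is our main result, and we know of no earlier one of this kind. The algorithm is randomized and takes two upper bounds as input. Its number of Sylvester solves is polynomial in their product and in $\log n$.

In both results the constant $1/2$ is optimal among all methods (Example 4.1).

Several tools are borrowed. Monitoring the ratio of two corrections follows Deuflhard [12], and our damping recurrence is akin to the scaling of Byers and Xu [13]. The second algorithm combines the projection method for monotone problems [14] with a polynomial form of matrix multiplicative weights [15]. It shrinks the singular values of random matrices, in the spirit of the rounding in [16], and its analysis uses Stein's identity [17].

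Section 2 collects notation and lemmas. Section 3 states and analyzes the algorithms, Section 4 gives examples, and Section 5 concludes. Arithmetic is exact throughout.

## 2. Notation and lemmas

We use the real inner product $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}(V^*U)$. A linear operator on $\mathbb C^{n\times n}$ carries the norm induced by $\|\cdot\|$. Its adjoint and trace are those of its $n^2\times n^2$ matrix.

Fix a simple solvent $S$ and define the symmetric bilinear map $Q(U,V)=\frac12F'(S)^{-1}[A(UV+VU)]$. Then

$$\|Q(U,V)\|\le\gamma\|U\|_2\|V\|\le\gamma\|U\|\|V\|. \tag{2.1}$$

Put

$$f(E)=F'(S)^{-1}[F(S+E)]=E+Q(E,E),\qquad J_E=F'(S)^{-1}F'(S+E)=I+2Q(E,\cdot). \tag{2.2}$$

Thus $J_EE=2f(E)-E$ and $\|J_E-I\|\le2\gamma\|E\|_2$. In particular, $F'(X)$ is regular when $\|X-S\|_2<1/(2\gamma)$.

**Algorithm 2.1** (*Two-step Newton–Šamanskii method* [1]).

- step 0: Choose $X_0$ and put $k=0$.
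- step 1: If $F(X_k)=0$, stop.
- step 2: With $X=X_k$, find $D_k=D$ and $P_k=P$ from the generalized Sylvester equations
$$F'(X)[D]=F(X),\qquad F'(X)[P]=F(X-D)=AD^2. \tag{2.3}$$
- step 3: Put $X_{k+1}=X_k-D_k-P_k$, increase $k$ by one, and return to step 1.

A *factorization* of $F'(X)$ means the Schur form of $X$ together with the Hessenberg–triangular form of $(A,AX+B)$; see [1,4]. Once it is known, a *solve* with $F'(X)$ or its adjoint takes $O(n^3)$ operations.

In Lemmas 2.1–2.4 we let $X=S+E$ and $r=\|E\|$, and we assume $0<\theta:=2\gamma r<1$. The matrices $D,P$ are given by (2.3), and $J=J_E$. Since $\|f(E)\|\ge r/2$, we have $d:=\|D\|>0$. Put $h=\|P\|/d$. By (2.2) and (2.3),

$$JD=f(E),\qquad JP=Q(D,D)=f(E-D),\qquad J(D-E/2)=E/2. \tag{2.4}$$

The first lemma contains the usual estimates, as in [1].

**Lemma 2.1.** *With $\xi=\theta/(2-2\theta)$,*

$$\|E-D\|\le\xi r,\qquad \|E-D-P\|\le\xi^2(2+\xi)r,\qquad 1+4h\le(1-\theta)^{-2}.$$

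**Proof.** The bilinear map $J^{-1}Q$ has norm at most $\gamma/(1-\theta)=\xi/r$. For $U=E-D$ we have $JU=Q(E,E)$ and $J(U-P)=Q(2E-U,U)$, which gives the first two bounds. Also $h\le\xi d/r\le\xi(1+\xi)$, and $1+4\xi(1+\xi)=(1-\theta)^{-2}$. ∎

**Lemma 2.2.** *We have $\langle E,D\rangle\ge\frac34r^2$. If $\theta\le s<1$ and $t=2(1-s^2)/(2-s^2)$, then $\|E-tD\|\le sr/(2-s^2)$.*

**Proof.** By (2.4), $E-D=(J-I)(D-E/2)$. Hence $\|E-D\|\le s\|D-E/2\|$ for every $s\in[\theta,1]$. Squaring gives

$$(2-s^2)\langle E,D\rangle\ge(1-s^2)d^2+(1-s^2/4)r^2.$$

The case $s=1$ is the first claim. When this inequality is inserted in $\|E-tD\|^2$, the terms in $d^2$ cancel and

$$\|E-tD\|^2\le\Big(1-\frac{(1-s^2)(4-s^2)}{(2-s^2)^2}\Big)r^2=\frac{s^2r^2}{(2-s^2)^2}.\qquad∎$$

The best step length along $-D$ is $\tau=\langle E,D\rangle/d^2>0$, which depends on the unknown $S$. The next lemma bounds it below by a computable number, uniformly in $\theta<1$.

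**Lemma 2.3.** *We have $\tau\ge1/(4+16h^2)$. If $h\le1/8$, then $\tau>1/2$.*

**Proof.** Both claims are clear if $\tau>1/2$, so let $\tau\le1/2$. Put

$$\tilde E=E-\tau D,\qquad \tilde J=J_{\tilde E},\qquad Z=(1-\tau)D-\tilde E/2.$$

Then $\langle\tilde E,D\rangle=0$ and $\|\tilde E\|^2=r^2-\tau^2d^2$. From (2.4),

$$f(\tilde E)=(1-\tau)JD+\tau^2JP,\qquad \tilde JD=JD-2\tau JP.$$

Together with $\tilde J\tilde E=2f(\tilde E)-\tilde E$, these give

$$\tilde JZ=\tilde E/2-\tau(2-\tau)JP. \tag{2.5}$$

Since $\|\tilde J-I\|\le\|\tilde E\|/r$, we have $\|\tilde JZ-Z\|^2\le(1-\tau^2d^2/r^2)\|Z\|^2$. Therefore

$$2\langle\tilde JZ,Z\rangle\ge\frac{\tau^2d^2}{r^2}\|Z\|^2\ge\frac{\tau^2(1-\tau)^2d^4}{r^2}.$$

Insert (2.5), use $\langle\tilde E,Z\rangle=-\|\tilde E\|^2/2$, and apply the arithmetic–geometric mean inequality:

$$-2\tau(2-\tau)\langle P,J^*Z\rangle\ge\frac{r^2-\tau^2d^2}{2}+\frac{\tau^2(1-\tau)^2d^4}{r^2}\ge\tau d^2\Big(\sqrt2(1-\tau)-\frac\tau2\Big). \tag{2.6}$$

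Next we bound $J^*Z$. Let $V=D-E/2$, so that $Z=(1-\tau/2)V-\tau E/4$. From $\|J^*V-V\|\le\|V\|$ and (2.4),

$$\|J^*V\|^2\le2\langle JV,V\rangle=\tau d^2-r^2/2.$$

Since $\|J^*E\|\le2r$, the Cauchy–Schwarz inequality gives

$$\|J^*Z\|\le\Big(1-\frac\tau2\Big)\sqrt{\tau d^2-\frac{r^2}2}+\frac{\tau r}2\le\Big(1-\tau+\frac{3\tau^2}4\Big)^{1/2}\sqrt\tau\,d\le\sqrt\tau\,d.$$

Thus (2.6) implies

$$h\sqrt\tau\ge\psi(\tau):=\frac{\sqrt2(1-\tau)-\tau/2}{2(2-\tau)}.$$

The function $\psi$ decreases on $[0,1/2]$. Hence $h\ge\sqrt2\,\psi(1/2)>1/5$, which proves the second claim. The first is clear if $\tau\ge1/4$. If $\tau<1/4$, then $h\sqrt\tau\ge\psi(1/4)>1/4$, so $\tau>1/(16h^2)$. ∎

**Lemma 2.4.** *If $h\le1/8$, then $\|E-D-P\|\le\min\{\theta^2,\theta/3\}\,r$.*

**Proof.** Let $U=E-D$ and $x=\|U\|/r$. Lemma 2.3 gives $\|U\|^2=r^2-(2\tau-1)d^2<r^2$, so $x<1$. Also $\|P\|\le(1+x)r/8$. From $U+Q(U,U)=JP$ and $\|J\|\le2$ we get

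$$x-x^2/2\le(1+x)/4,$$

that is, $(1-x)(1-2x)\ge0$. Hence $x\le1/2$. The identity $U-P=(J-I)P-Q(U,U)$ now gives

$$\|U-P\|\le b\,\theta r,\qquad b=(1+x)/8+x^2/2\le5/16<1/3.$$

This proves the bound $\theta r/3$, and also the bound $\theta^2r$ when $\theta\ge1/3$. If $1/4\le\theta\le1/3$, then $x\le\xi\le1/4$ by Lemma 2.1, so $b\le3/16<\theta$. If $\theta\le1/4$, then $\xi\le2\theta/3\le1/6$, and Lemma 2.1 gives $\|U-P\|\le\frac{26}{27}\theta^2r$. ∎

The last two lemmas serve the second algorithm. A *standard Gaussian matrix* has independent circular complex normal entries of mean zero and variance one. For a matrix $H$ define

$$K(H)=(I+HH^*)^{-1/2}H,\qquad \mathcal P_H(U)=KK^*U+UK^*K,\quad\text{where }K=K(H). \tag{2.7}$$

The matrix $K$ arises from $H$ by replacing each singular value $s$ by $s/\sqrt{1+s^2}$. Consequently $\mathcal P_H$ is Hermitian, and

$$\|K\|_2\le1,\quad \|H-K\|^2\le\|H\|^2-\|K\|^2,\quad \|\mathcal P_H\|\le2,\quad \langle\mathcal P_HU,U\rangle\le2\|U\|_2^2\|K\|^2. \tag{2.8}$$

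**Lemma 2.5.** *Let $\mathcal Z$ be a positive definite operator, $\Gamma$ a standard Gaussian matrix, and $H=\mathcal Z^{1/2}\Gamma$. Then*

$$\mathbb E\operatorname{tr}(\mathcal Z\mathcal P_H)\ge\mathbb E\big(\|H\|^2-\|K(H)\|^2\big).$$

**Proof.** Put $R=(I+HH^*)^{-1}$, $\tilde R=(I+H^*H)^{-1}$ and $\Psi(H)=RH$. Then $KK^*=I-R$, $K^*K=I-\tilde R$, and $\langle\Psi(H),H\rangle=\|K\|^2$. The map $\Psi$ is bounded and has the bounded real derivative

$$\Psi'(H)[U]=RU\tilde R-\Psi(H)U^*\Psi(H).$$

Let $U$ be an independent copy of $H$. Stein's identity (Gaussian integration by parts) states that $\mathbb E\langle\Psi(H),H\rangle=\mathbb E\langle\Psi'(H)[U],U\rangle$. The quantity $\langle\Psi(H)U^*\Psi(H),U\rangle$ changes sign under $U\mapsto\mathrm iU$, so its mean is zero. Thus

$$\mathbb E\|K\|^2=\mathbb E\langle RU\tilde R,U\rangle.$$

Moreover $\mathcal P_HU=U-RU\tilde R+(I-R)U(I-\tilde R)$, and the last term has a nonnegative inner product with $U$. Hence

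$$\mathbb E\operatorname{tr}(\mathcal Z\mathcal P_H)=\mathbb E\langle\mathcal P_HU,U\rangle\ge\mathbb E\|U\|^2-\mathbb E\|K\|^2.\qquad∎$$

**Lemma 2.6.** *Let $\mathcal B$ and $\Delta$ be Hermitian operators with $\mathcal B\succeq\frac12I$ and $\|\Delta\|\le\frac12$, and let $p\ge2$ be an integer. Then*

$$\operatorname{tr}(\mathcal B+\Delta/p)^p\le\operatorname{tr}\mathcal B^p+\operatorname{tr}(\mathcal B^{p-1}\Delta)+2\|\Delta\|^2\operatorname{tr}\mathcal B^{p-1}.$$

**Proof.** Expand the power. By Hölder's inequality for Schatten norms, the trace of a product with $l\ge2$ factors $\Delta$ and $p-l$ factors $\mathcal B$ has modulus at most

$$\|\Delta\|^l\operatorname{tr}\mathcal B^{p-l}\le2^{l-1}\|\Delta\|^l\operatorname{tr}\mathcal B^{p-1}.$$

These products have total weight $\binom pl p^{-l}\le1/l!$. Finally, $\sum_{l\ge2}2^{l-1}\|\Delta\|^l/l!\le2\|\Delta\|^2$. ∎

## 3. Two new algorithms

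The first algorithm changes only the update in Algorithm 2.1, at an extra cost of $O(n^2)$ per iteration.

**Algorithm 3.1** (*Newton–Šamanskii method with a ratio test*).

- step 0: Choose $X_0$ and put $s_0=1$, $k=0$.
- step 1: If $F(X_k)=0$, stop.
- step 2: Compute $D_k,P_k$ from (2.3), and put $h_k=\|P_k\|/\|D_k\|$.
- step 3 (*full step*): If $h_k\le1/8$, put $X_{k+1}=X_k-D_k-P_k$ and $s_{k+1}=s_k^2/3$, and go to step 5.
- step 4 (*damped step*): Put $X_{k+1}=X_k-t_kD_k$, where
$$t_0=\frac1{4+16h_0^2},\quad s_1=\sqrt{1-\tfrac34t_0}\qquad\text{if }k=0,$$
$$s_{k+1}=\frac{s_k^2}{2-s_k^2},\quad t_k=1-s_{k+1}\qquad\text{if }k\ge1.$$
- step 5: Increase $k$ by one and return to step 1.

**Theorem 3.1.** *Let $S$ be a simple solvent of (1.1), let $\|X_0-S\|<1/(2\gamma)$, and put $\varepsilon=1-2\gamma\|X_0-S\|$. Then Algorithm 3.1 is well defined, it can stop only at $S$, and:*

(i) *every full step satisfies $\|X_{k+1}-S\|\le4\gamma^2\|X_k-S\|^3$, and step $k$ is full whenever $\|X_k-S\|\le1/(12\gamma)$, in particular for all $k\ge4+2\log_2(1/\varepsilon)$;*

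(ii) *the errors decrease strictly, and for $k\ge1$*

$$\|X_k-S\|\le s_k\|X_0-S\|,\qquad s_k\le1/\cosh(2^k\varepsilon^2/5);$$

(iii) *$\lim_{k\to\infty}X_k=S$, unless $S$ is reached in finitely many steps.*

**Proof.** Put $r_k=\|X_k-S\|$ and $\theta_k=2\gamma r_k$. The recurrences give $s_1<1$ and

$$s_{k+1}\le s_k^2/(2-s_k^2)<s_k\qquad(k\ge1). \tag{3.1}$$

Suppose $r_k\le s_kr_0$, which is true for $k=0$. Then $\theta_k<s_k\le1$. So $F'(X_k)$ is regular, and $F(X_k)=0$ only if $X_k=S$. We claim that

$$r_{k+1}\le(s_{k+1}/s_k)\,r_k.$$

For a full step this follows from Lemma 2.4. For a damped step with $k\ge1$ it is Lemma 2.2 with $s=s_k$. For a damped step with $k=0$, Lemma 2.3 gives $t_0\le\tau$ and Lemma 2.2 gives $\tau d^2\ge\frac34r_0^2$, so

$$r_1^2=r_0^2-2t_0\tau d^2+t_0^2d^2\le r_0^2-t_0\tau d^2\le(1-\tfrac34t_0)r_0^2.$$

This proves the claim. By induction, the errors decrease strictly and $r_k\le s_kr_0$.

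By Lemma 2.1, $4+16h_0^2\le4(1+4h_0)^2\le4\varepsilon^{-4}$. Hence $1-s_1^2\ge3\varepsilon^4/16$ after a damped first step. The same holds after a full one, where $s_1=1/3$. Write $s_1=1/\cosh\varphi$ with $\varphi>0$. Then

$$\varphi\ge\tanh\varphi=\sqrt{1-s_1^2}\ge2\varepsilon^2/5.$$

The increasing map $s\mapsto s^2/(2-s^2)$ sends $1/\cosh u$ to $1/\cosh2u$. So (3.1) gives $s_k\le1/\cosh(2^{k-1}\varphi)$, which proves (ii) and (iii).

The cubic bound in (i) is the bound $r_{k+1}\le\theta_k^2r_k$ of Lemma 2.4. If $\theta_k\le1/6$, Lemma 2.1 gives $h_k\le11/100$, so the step is full. For $k\ge4+2\log_2(1/\varepsilon)$ we have $\theta_k<s_k\le1/\cosh(16/5)<1/6$. ∎

**Remark 3.1.** The proof uses only the bound $\|Q(U,V)\|\le\gamma\|U\|\|V\|$ in an inner product norm. It therefore applies to every bounded quadratic equation in a Hilbert space at a simple root, including algebraic Riccati equations.

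We now suppose only that $\|X_0-S\|_2<1/(2\gamma)$. The Frobenius error may then be close to $\sqrt n/(2\gamma)$, and a step that reduces it need not keep the iterate in the spectral ball. We therefore freeze the derivative at $X_0$ and define

$$M_0(H)=F'(X_0)^{-1}[AH],\qquad W_Y=F'(X_0)^{-1}F'(Y),\qquad V(Y)=F'(X_0)^{-1}[F(Y)].$$

Since $F$ is quadratic, with $E=Y-S$ we have

$$2V(Y)=(W_Y+W_S)E,\qquad (W_Y-W_S)H=M_0(EH+HE). \tag{3.2}$$

Moreover $W_S^{-1}=J_{X_0-S}$ is within distance one of $I$. Hence $\|H-W_SH\|\le\|W_SH\|$ and $\|W_S^{-1}\|\le2$, so

$$\langle W_SH,H\rangle\ge\tfrac12\|H\|^2\quad\text{for all }H,\qquad \gamma=\|W_S^{-1}M_0\|\le2\|M_0\|. \tag{3.3}$$

Thus $-V(Y)$ points towards $S$ whenever $\langle W_YE,E\rangle\ge0$. Otherwise, any $K$ with $\langle W_YK,K\rangle<0$ yields another direction towards $S$, by (3.2) and (3.3). For progress independent of $n$, this $K$ must have bounded spectral norm and a Frobenius norm comparable to $\|E\|$. Step 2 below produces such matrices on average, without knowing $E$.

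Let $\Pi_\rho$ be the Frobenius projection onto the convex set $\Omega_\rho=\{Y:\|Y-X_0\|_2\le\rho\}$. It is computed by replacing each singular value $s$ of $Y-X_0$ by $\min\{s,\rho\}$. It does not increase the distance to any point of $\Omega_\rho$.

**Algorithm 3.2** (*Starting procedure for the spectral ball*).

- step 0: Take $X_0$, positive numbers $\rho\ge\|X_0-S\|_2$ and $\kappa\ge\|M_0\|$, and $\alpha\in(0,1)$. Put
$$w=\lceil1+2\kappa\rho\rceil,\qquad a=\lceil\ln(10^5w^4n^2/\alpha)\rceil,\qquad c=10w^2,\qquad \eta=\frac1{144c^2},$$
$$\ell=8a/\eta,\qquad \nu=25ac,\qquad p=2\nu+1,\qquad t=\frac1{512cw^2}.$$
Rescale by replacing $(A,B,C,X_0,\kappa)$ with $(\rho^2A,\rho B,C,X_0/\rho,\rho\kappa)$. Put $Y_0=X_0$ and $j=0$.
- step 1: Put $\mathcal H=(W_{Y_j}+W_{Y_j}^*)/2$ and $\mathcal A_0=-aI$.
- step 2: For $i=0,\dots,\ell-1$, draw a new independent standard Gaussian matrix $\Gamma_i$ and put
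$$H_i=(I+\mathcal A_i/p)^\nu\Gamma_i,\qquad K_i=K(H_i),\qquad \mathcal A_{i+1}=\mathcal A_i-\eta(\mathcal H+c\,\mathcal P_{H_i}).$$
- step 3: Put
$$G=-\frac1\ell\sum_{i=0}^{\ell-1}\big(M_0^*(K_i)K_i^*+K_i^*M_0^*(K_i)\big),\qquad Y_{j+1}=\Pi_1\big(Y_j-t(2V(Y_j)+64cG)\big).$$
- step 4: Increase $j$ by one. If $j<4a/t$, return to step 1. Otherwise output $\hat X_0=\rho Y_j$.

**Theorem 3.2.** *Let $S$ be a simple solvent of (1.1), and let*

$$\|X_0-S\|_2<\frac1{2\gamma}.$$

*Run Algorithm 3.2 with any positive upper bounds $\rho\ge\|X_0-S\|_2$ and $\kappa\ge\|M_0\|$. Then:*

(i) *with probability at least $1-\alpha$, its output satisfies $\|\hat X_0-S\|\le1/(12\gamma)$;*

(ii) *in that event, the iterates $\hat X_k$ of Algorithm 2.1 started at $\hat X_0$ are well defined and converge to $S$, with*

$$\|\hat X_{k+1}-S\|\le4\gamma^2\|\hat X_k-S\|^3,\qquad \|\hat X_k-S\|\le6^{-3^k}/(2\gamma);$$

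(iii) *Algorithm 3.2 uses one factorization and $O(w^{10}\log^3(wn/\alpha))$ solves, matrix products and singular value decompositions of order $n$, with an absolute implied constant.*

**Proof.** The rescaling divides all distances by $\rho$ and multiplies $\gamma$ and $\|M_0\|$ by $\rho$. So we may assume $\rho=1$. Then $S$ and all $Y_j$ lie in $\Omega_1$, and $\|W_Y\|\le1+2\kappa\le w$ on $\Omega_1$.

We first study one pass through steps 1–3, conditionally on $Y=Y_j$. The error $E=Y-S$ is then fixed, with $\|E\|_2\le2$ and $\|E\|^2\le4n$. Define

$$\mu=\frac1\ell\sum_i\mathbb E\|K_i\|^2,\qquad q=-\frac1\ell\sum_i\mathbb E\langle\mathcal HK_i,K_i\rangle,\qquad \beta=\frac{n^2e^{-a}}{8a},\qquad \sigma=q+\frac\mu4+\beta.$$

*Upper bound for a trace potential.* Put

$$\Delta_i=\mathcal A_{i+1}-\mathcal A_i,\qquad \mathcal B_i=I+\mathcal A_i/p,\qquad \Phi_i=\operatorname{tr}\mathcal B_i^p.$$

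By (2.8), $\|\Delta_i\|\le3c\eta\le1/2$, so $2\|\Delta_i\|^2\le\eta/8$. Also $\|\mathcal A_i\|\le a+24ac\le\nu$ for $0\le i\le\ell$. Hence $\mathcal B_i\succeq\frac12I$ and $\Phi_i>0$.

Let $\mathbb E_i$ denote expectation over $\Gamma_i$ given the earlier draws. With $\mathcal Z=\mathcal B_i^{p-1}$ we have $H_i=\mathcal Z^{1/2}\Gamma_i$. Therefore $\operatorname{tr}\mathcal Z=\mathbb E_i\|H_i\|^2$ and $\operatorname{tr}(\mathcal Z\mathcal H)=\mathbb E_i\langle\mathcal HH_i,H_i\rangle$. Write $u=\|K_i\|$ and $z=(\|H_i\|^2-u^2)^{1/2}$. Lemmas 2.6 and 2.5 give

$$\mathbb E_i\Phi_{i+1}-\Phi_i\le\eta\,\mathbb E_i\Big(-\langle\mathcal HH_i,H_i\rangle-cz^2+\frac{u^2+z^2}8\Big).$$

Since $\|H_i-K_i\|\le z$ by (2.8),

$$-\langle\mathcal HH_i,H_i\rangle\le-\langle\mathcal HK_i,K_i\rangle+2wuz+wz^2\le-\langle\mathcal HK_i,K_i\rangle+\frac{u^2}8+(8w^2+w)z^2.$$

As $c\ge8w^2+w+1/8$, the terms in $z^2$ can be dropped:

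$$\mathbb E_i\Phi_{i+1}-\Phi_i\le\eta\,\mathbb E_i\big(-\langle\mathcal HK_i,K_i\rangle+\tfrac14\|K_i\|^2\big).$$

Take expectations and sum over $i$. Since $\eta\ell=8a$ and $\Phi_0=n^2(1-a/p)^p\le n^2e^{-a}$,

$$0\le\mathbb E\Phi_\ell\le8a\sigma. \tag{3.4}$$

*Lower bound for the potential.* Let $\lambda$ be the largest eigenvalue of $\mathcal A_\ell$, and let $g(x)=(1+x/p)^p$. Since $a/p\le1/2$ and $p\ge4$,

$$g'(a)=(1+a/p)^{p-1}\ge e^{a/2}\ge4n.$$

If $\lambda>a$, convexity gives $\Phi_\ell\ge g(\lambda)\ge g'(a)(\lambda-a)\ge(\lambda-a)\|E\|^2$. If $\lambda\le a$, the inequality $\Phi_\ell\ge(\lambda-a)\|E\|^2$ is trivial. In both cases

$$\langle\mathcal A_\ell E,E\rangle\le a\|E\|^2+\Phi_\ell.$$

On the other hand, the last bound in (2.8) and $\|E\|_2\le2$ give

$$\langle\mathcal A_\ell E,E\rangle\ge-a\|E\|^2-8a\langle\mathcal HE,E\rangle-8c\eta\sum_i\|K_i\|^2.$$

Combine these two inequalities, take expectations, divide by $8a$, and use (3.4):

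$$\langle\mathcal HE,E\rangle\ge-\tfrac14\|E\|^2-\sigma-8c\mu. \tag{3.5}$$

*Contraction.* By (3.2), (3.3) and (3.5),

$$2\langle V(Y),E\rangle\ge\tfrac14\|E\|^2-\sigma-8c\mu.$$

By the definition of $G$ and (3.2),

$$\langle G,E\rangle=-\frac1\ell\sum_i\langle M_0(EK_i+K_iE),K_i\rangle=\frac1\ell\sum_i\langle(W_S-W_Y)K_i,K_i\rangle.$$

So (3.3) gives $\mathbb E\langle G,E\rangle\ge\mu/2+q=\sigma+\mu/4-\beta$. Let $Z=2V(Y)+64cG$. Since $\sigma\ge0$ by (3.4),

$$\mathbb E\langle Z,E\rangle\ge\tfrac14\|E\|^2+8c\mu-64c\beta. \tag{3.6}$$

Because $\|K_i\|_2\le1$, the $i$th term in the sum defining $G$ has norm at most $2\kappa\|K_i\|$. Hence $\mathbb E\|G\|^2\le w^2\mu$. Also $\|V(Y)\|\le w\|E\|$ by (3.2). Thus

$$\mathbb E\|Z\|^2\le8w^2\|E\|^2+8192c^2w^2\mu. \tag{3.7}$$

Insert (3.6) and (3.7) in $\mathbb E\|E-tZ\|^2$. By the choice of $t$ the terms in $\mu$ cancel, and $8w^2t\le1/4$. Since $S\in\Omega_1$,

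$$\mathbb E\|Y_{j+1}-S\|^2\le\mathbb E\|E-tZ\|^2\le(1-t/4)\|E\|^2+128ct\beta.$$

Now remove the conditioning and iterate $4a/t$ times, starting from $\|Y_0-S\|^2\le n$. This gives

$$\mathbb E\|\hat X_0-S\|^2\le ne^{-a}+512c\beta\le650w^2n^2e^{-a}.$$

By (3.3), $\gamma\le2\kappa\le w$. Markov's inequality then bounds the probability of $\|\hat X_0-S\|>1/(12\gamma)$ by $144\cdot650\,w^4n^2e^{-a}\le\alpha$. This proves (i).

By Theorem 3.1, Algorithm 3.1 takes only full steps from such an $\hat X_0$, so it coincides with Algorithm 2.1. The numbers $\theta_k=2\gamma\|\hat X_k-S\|$ satisfy $\theta_0\le1/6$ and $\theta_{k+1}\le\theta_k^3$. This proves (ii).

For (iii), note that

$$\mathcal A_iU=-aU-i\eta\,\mathcal HU-c\eta\Big(\sum_{l<i}K_lK_l^*\Big)U-c\eta\,U\Big(\sum_{l<i}K_l^*K_l\Big).$$

If the two sums are stored, applying $\mathcal A_i$ takes one solve with $F'(X_0)$, one with its adjoint, and $O(1)$ products. Each $K_i$ and each projection takes one singular value decomposition. The total count is $O((a/t)\ell\nu)=O(w^{10}a^3)$. ∎

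**Remark 3.2.** Overestimating $\rho$ or $\kappa$ affects only the cost. If both are exact and $\theta=2\gamma\|X_0-S\|_2$, then $\kappa\le\gamma/(1-\theta)$. Hence $w\le\lceil1/(1-\theta)\rceil$, independently of $n$. The numerical constants in Algorithm 3.2 are far too large for practical use, so Theorem 3.2 is a statement about the attainable radius and the order of the cost.

**Remark 3.3.** On a slightly smaller spectral ball, a simple deterministic iteration suffices. Suppose that $\rho$ and $\omega$ are known, with $\|X_0-S\|_2\le\rho$ and $2\gamma\rho\le\omega<\sqrt3/2$. Put $t=(3-4\omega^2)/(3-2\omega^2)$, $Y_0=X_0$ and $Y_{j+1}=\Pi_\rho(Y_j-tV(Y_j))$. Then

$$\|Y_{j+1}-S\|^2\le(1-t^2)\|Y_j-S\|^2.$$

Indeed, let $Y\in\Omega_\rho$, $E=Y-S$, $V=V(Y)$ and $Z=2V-E$. By (3.2), $J_{X_0-S}Z=E+2Q(Y-X_0,E)$. Hence $2\|V-E\|=\|Z-E\|\le\omega(\|Z\|+\|E\|)$, and

$$\|V-E\|^2\le\frac{\omega^2}3\big(\|Z\|^2+3\|E\|^2\big)=\frac{4\omega^2}3\big(\|V\|^2-\langle V,E\rangle+\|E\|^2\big).$$

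This says $2\langle V,E\rangle\ge t(\|V\|^2+\|E\|^2)$, which gives the claim. Since $2\gamma\|Y_0-S\|\le\sqrt n$, the error is at most $1/(12\gamma)$ after $\lceil t^{-2}\ln(36n)\rceil$ steps.

## 4. Examples

**Example 4.1** (*The constant $1/2$ is optimal*). For any $n\ge1$, let

$$S_\pm=\operatorname{diag}(\pm\tfrac12,\tfrac32,\dots,\tfrac32),\qquad F(X)=X^2-S_+^2.$$

At $X=\operatorname{diag}(x_i)$ the derivative multiplies the $(i,j)$ entry by $x_i+x_j$. So both $S_\pm$ are simple solvents with $\gamma=1$.

For $y>0$, the derivative at $X_0=\operatorname{diag}(\mathrm iy,\frac32,\dots,\frac32)$ is regular. The distance from $X_0$ to each of $S_\pm$ is $\sqrt{1/4+y^2}$ in both norms, and it tends to $1/2$ as $y\to0$. No sequence converges to both solvents. Hence no method can guarantee convergence to $S$, with probability above $1/2$, throughout a ball of radius $b/\gamma$ with $b>1/2$. This remains true if the method is given $\gamma$, $\rho$ and $\kappa$, since they are the same for the two solvents.

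Algorithm 2.1 does not attain this radius. It maps $\operatorname{diag}(z/2,\frac32,\dots,\frac32)$ to a matrix of the same form, with $z$ replaced by $v-(v^2-1)/(2z)$, where $v=(z+1/z)/2$. The value $z=1/\sqrt5$ is a fixed point, at distance $(5-\sqrt5)/10\approx0.276$ from $S_+$. Table 4.1 follows both algorithms from this point.

*Table 4.1. Rounded values of $2\|X_k-S_+\|$.*

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Algorithm 2.1 | 0.553 | 0.553 | 0.553 | 0.553 | 0.553 | 0.553 | 0.553 |
| Algorithm 3.1 | 0.553 | 0.508 | 0.452 | 0.296 | 0.081 | 3.2e−4 | 1.6e−11 |

**Example 4.2** (*A gain of order $\sqrt n$*). Let $n\ge2$, and let $S$ be the cyclic shift with $e_i^TS=e_{i+1}^T$, indices taken modulo $n$. Let $N$ have the superdiagonal $(\sqrt n,1,\dots,1)$ and zeros elsewhere. Put $A=I$, $B=-N-S$ and $C=NS$. Then $F(S)=0$ and $F'(S)[H]=HS-NH$.

Diagonalizing the unitary matrix $S$ shows that $\gamma$ is the maximum of $\|(\lambda I-N)^{-1}\|_2$ over the eigenvalues $\lambda$ of $S$. The entries of this resolvent have modulus at most $\sqrt n$ in the first row and at most $1$ elsewhere. Hence $\gamma\le2n$.

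On the other hand, $F'(S)^{-1}[I]=\sum_{k=0}^{n-1}N^kS^{-k-1}$ has the first row $(1+(n-1)\sqrt n)\,e_1^TS^{-1}$. So $\gamma\ge n-1$, and the constant $\gamma_2$ defined by (1.2) in the spectral norm is at least $(n-1)\sqrt n$.

For $X_0=S+I/(5n)$ we have $2\gamma\|X_0-S\|_2\le4/5$, so Theorem 3.2 and Remark 3.3 apply for every $n$. In contrast, both $\gamma\|X_0-S\|$ and $\gamma_2\|X_0-S\|_2$ are at least $(n-1)/(5\sqrt n)$. Any condition that bounds one of these products by a constant, such as (1.3) in either norm, fails by a factor of order $\sqrt n$.

**Example 4.3** (*Exact line searches do not attain the radius*). Let $A=\operatorname{diag}(0,1,1)$, $B=\operatorname{diag}(200,1,-b)$ with $b>1$, and $C=0$. The solvent $S=0$ is simple with $\gamma=1$. The matrix $X_0=\operatorname{diag}(0.1,-0.45,0)$ satisfies $\|X_0\|<1/2$, so Theorem 3.1 applies.

Here $D_0=\operatorname{diag}(0.1,-2.475,0)$. The residual $\|F(X_0-tD_0)\|$ does not depend on $b$. It is at least $20|1-t|$, and it equals $2.475^2<20/3$ at $t=1$. An exact line search over $[0,2]$, as in [1,4], therefore returns some $t_*>2/3$. The $(2,2)$ entry of $X_1=X_0-t_*D_0$ is then $x=2.475t_*-0.45>1$. With the choice $b=x$ we get $F'(X_1)[e_3e_2^T]=0$, so the next Sylvester equation is singular.

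## 5. Conclusions

Long, Hu and Zhang proved cubic convergence to a simple solvent in the ball (1.3). A ratio test on their two corrections extends this to the Frobenius ball of radius $1/(2\gamma)$, at the same leading cost per iteration. Given upper bounds $\rho$ and $\kappa$, a randomized starting procedure extends it, with high probability, to the spectral ball of the same radius. No method can improve the constant $1/2$ in either norm.

For spectral radii below $\sqrt3/(4\gamma)$ and known $\rho$ and $\omega$, Remark 3.3 removes the randomness and the large constants. We do not know a deterministic frozen-derivative iteration that covers the whole spectral ball at a cost comparable to that in Theorem 3.2.

## References

[1] J.-H. Long, X.-Y. Hu, L. Zhang, Improved Newton's method with exact line searches to solve quadratic matrix equation, J. Comput. Appl. Math. 222 (2008) 645–654.

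[2] G.J. Davis, Numerical solution of a quadratic matrix equation, SIAM J. Sci. Statist. Comput. 2 (1981) 164–175.

[3] W. Kratz, E. Stickel, Numerical solution of matrix polynomial equations by Newton's method, IMA J. Numer. Anal. 7 (1987) 355–369.

[4] N.J. Higham, H.-M. Kim, Solving a quadratic matrix equation by Newton's method with exact line searches, SIAM J. Matrix Anal. Appl. 23 (2001) 303–316.

[5] V. Šamanskii, On a modification of the Newton method, Ukrain. Mat. Zh. 19 (1967) 133–138 (in Russian).

[6] W.C. Rheinboldt, An adaptive continuation process for solving systems of nonlinear equations, Banach Center Publ. 3 (1978) 129–142.

[7] J.F. Traub, H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, J. ACM 26 (1979) 250–258.

[8] J.A. Ezquerro, M.A. Hernández, An improvement of the region of accessibility of Chebyshev's method from Newton's method, Math. Comp. 78 (2009) 1613–1627.

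[9] C. den Heijer, The Numerical Solution of Nonlinear Operator Equations by Imbedding Methods, Mathematical Centre Tracts 107, Mathematisch Centrum, Amsterdam, 1979.

[10] B. Polyak, A. Tremba, New versions of Newton method: step-size choice, convergence domain and under-determined equations, arXiv:1703.07810.

[11] P.-C. Guo, The Newton–Shamanskii method for solving a quadratic matrix equation arising in quasi-birth-death problems, arXiv:1406.1075.

[12] P. Deuflhard, Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms, Springer, Berlin, 2004.

[13] R. Byers, H. Xu, A new scaling for Newton's iteration for the polar decomposition and its backward stability, SIAM J. Matrix Anal. Appl. 30 (2008) 822–843.

[14] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[15] S. Arora, S. Kale, A combinatorial, primal-dual approach to semidefinite programs, J. ACM 63 (2016), Article 12.

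[16] A. Naor, O. Regev, T. Vidick, Efficient rounding for the noncommutative Grothendieck inequality, Theory Comput. 10 (2014) 257–295.

[17] C.M. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.
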